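# Two Scalar Factors Suffice for Gaussian Uplift Regression with Known Variances and Three or More Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double regression estimator predicts the effect of an action by subtracting a least squares model fitted on a control group from one fitted on a treatment group. Rudaś and Jaroszewicz multiplied the two models by jointly chosen scalar factors, and proved an improvement for orthogonal designs with at least six predictors. Standard guarantees for scalar shrinkage on other designs require the trace of a covariance matrix to exceed twice its largest eigenvalue. We ask which designs admit *any* improving pair of factors. For normal errors with known variances, and full rank training and test matrices, we prove that all designs do if there are $p\ge3$ predictors, and none do otherwise. For $p\ge 3$, factors in $(0,1]$ suffice, even with an unknown common variance, provided the covariance matrices of the two models, in the metric of the loss, have no common leading eigenvector. When error is measured on the pooled training matrix, we give such factors in closed form for every design. However, for every $p\ge3$ there are test matrices for which improvement requires sometimes multiplying a model by a factor greater than one.

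## 1 Introduction

An uplift model estimates how much an action changes an individual's response. The simplest one is the difference of two linear regressions, fitted on treated and on control cases. A cheap way to reduce its error is to rescale each regression by a number computed from the data. Whether this can be done safely might be expected to depend on the design.

Consider a company with three customer segments, which sends an offer to 10%, 50% and 75% of their members. Weighted by segment size, the variances of the treatment means are proportional to $(10,2,4/3)$, and those of the control means to $(10/9,2,4)$. The uplift estimates have variances $(100/9,4,16/3)$. In each triple, one number exceeds the sum of the other two. The usual condition for James–Stein shrinkage therefore fails for the treatment model, for the control model and for their difference.

Now add $3/40$ of the first triple to $9/40$ of the second. The result is $(1,3/5,1)$, in which no number exceeds the sum of the others. We will see that this yields an improved estimator, and that two factors can be made to work even when no such combination exists.

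We use the notation of [14]. A prime denotes transposition, and $T,C,U$ label treatment, control and uplift quantities. The model is

$$y^T=X^T\beta^T+\varepsilon^T,\qquad y^C=X^C\beta^C+\varepsilon^C,\qquad \beta^U=\beta^T-\beta^C .$$

The matrices $X^T,X^C$ are fixed and have full column rank $p$. The errors are independent, centered and normal, with variances $\sigma_T^2$ and $\sigma_C^2$. The least squares estimators are $\hat\beta^T,\hat\beta^C$, and the *double regression estimator* is $\hat\beta^U_d=\hat\beta^T-\hat\beta^C$. For a test matrix of full column rank, the risk is

$$R(\hat\beta)=\mathrm E\|X_{test}(\hat\beta-\beta^U)\|^2 .$$

We say that $\hat\beta$ *strictly improves* on double regression if $R(\hat\beta)<R(\hat\beta^U_d)$ at every parameter value. A *two-factor estimator* has the form

$$\alpha^T\hat\beta^T-\alpha^C\hat\beta^C, \tag{1}$$

where $\alpha^T,\alpha^C$ are real measurable functions of the data.

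Our goal is to determine when the family (1) contains an improvement. With known variances, it does so exactly when $p\ge3$. Thus, although (1) confines the estimate to a plane in $\mathbb R^p$, it can improve on double regression whenever any estimator can.

### 1.1 Literature overview

Double regression is analyzed in [13], and penalized uplift regression in [15]. The family (1) comes from [14]. There, one particular choice of factors is shown to dominate double regression when $X^{T\prime}X^T=X^{C\prime}X^C=I$, both variances equal one, $p\ge6$, and error is measured on the training matrix. In that setting the estimator is a relative of the Efron–Morris estimator [7]. Improvement for all linear combinations of several normal vectors with isotropic errors is studied in [1, 11].

For general covariances, the closest results are those of Bock [4], Brown [6], Berger [2] and Tan [18], reviewed in Section 2. Trace conditions also appear in recent dominance results for treatment effects [12, 20]. We know of no earlier characterization for the family (1).

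Our proofs borrow several ideas. Brown [5] connected inadmissibility with transience. Transience can be established by a flow of finite energy [10], and such flows can be built from random paths [9]. We also use pole placement from control theory [19] and Blyth's method [3]. The main new ingredient is a random path that uses only the two directions available in (1), apart from errors small enough to be absorbed by the Gaussian noise.

Section 2 recalls the classical results, Section 3 states ours, Section 4 gives examples, and Section 5 concludes. Proofs are in the appendices.

## 2 Shrinkage estimators for linear regression

After a change of coordinates, a regression problem reduces to estimating $\theta$ from $\hat\theta\sim N(\theta,\Sigma)$ under squared error. Write $\lambda_1(\cdot)$ for the largest eigenvalue.

### 2.1 A single scalar factor

For $\Sigma=I$, the estimator $\hat\theta$ is inadmissible exactly when $p\ge3$ [8, 16]. For general $\Sigma$, consider the estimators $\alpha(\hat\theta'\Sigma^{-1}\hat\theta)\,\hat\theta$. One of them dominates $\hat\theta$ if and only if

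$$\operatorname{tr}\Sigma>2\lambda_1(\Sigma); \tag{2}$$

see [4, 6] and [18, Section 2].

### 2.2 Matrix factors

Berger [2] showed that shrinking in the direction $\Sigma^{-1}\hat\theta$ gives an improvement for every $\Sigma$ when $p\ge3$. Tan [18] studied general directions $L\hat\theta$, with $L$ and $\Sigma$ diagonal, under condition (2) for $\Sigma L$. His optimal direction equalizes several leading eigenvalues of $\Sigma L$.

The inadmissibility of double regression for $p\ge3$ is therefore classical. These constructions, however, treat each eigendirection separately, and their directions generally leave the plane allowed by (1).

## 3 Two-factor estimators for uplift regression

Put $W=X_{test}'X_{test}$, $\hat\theta^T=W^{1/2}\hat\beta^T$ and $\hat\theta^C=W^{1/2}\hat\beta^C$. The loss becomes squared Euclidean error, and the form (1) is preserved. Write

$$\operatorname{Var}\hat\theta^T=\sigma^2A,\qquad \operatorname{Var}\hat\theta^C=\sigma^2B,\qquad \Sigma=A+B,$$

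where $A$ and $B$ are known positive definite matrices. We consider two settings.

* **Known variances.** We absorb $\sigma_T^2,\sigma_C^2$ into $A,B$, and set $\sigma=s=1$.
* **Unknown common variance.** Here $\sigma_T=\sigma_C=\sigma$, and there are $\nu\ge1$ residual degrees of freedom in total. We let $s$ be the pooled residual sum of squares divided by $\nu+2$.

### 3.1 A closed-form estimator

First take $X_{test}=X$, the pooled training matrix, as in [14]. Let $\gamma_1\le\dots\le\gamma_p$ be the eigenvalues of $(X'X)^{-1}X^{T\prime}X^T$, all of which lie in $(0,1)$. In a segmented design they are the fractions treated.

**Definition 1.** *Let*

$$a=\gamma_1\gamma_p,\quad b=(1-\gamma_1)(1-\gamma_p),\quad M=\max(a,b),\quad d=\sum_{i=2}^{p-1}\Big(\frac a{\gamma_i}+\frac b{1-\gamma_i}\Big),$$

$$\phi=\frac{ds}{\|X(a\hat\beta^T-b\hat\beta^C)\|^2+Mds}.$$

*The* balanced estimator *is* $\hat\beta^U_{bal}=(1-a\phi)\hat\beta^T-(1-b\phi)\hat\beta^C$.

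**Theorem 1.** *Let $p\ge3$ and $X_{test}=X$, with an unknown common variance. For every design, both factors in Definition 1 lie in $(0,1)$ almost surely, and*

$$R(\hat\beta^U_d)-R(\hat\beta^U_{bal})\ \ge\ \frac{\nu}{\nu+2}\cdot\frac{d^2\sigma^4}{\mathrm E\|X(a\hat\beta^T-b\hat\beta^C)\|^2+Md\sigma^2}\ >\ 0 .$$

The risk calculation is the standard one behind [18, Theorem 1]. The new point is that the weights $a,b$ always make the largest eigenvalue of $aA+bB$ multiple, so this matrix always satisfies (2).

### 3.2 Arbitrary test data

For other test matrices, it may happen that no positive combination of $A$ and $B$ satisfies (2). For instance, $A$ and $B$ may be equal and badly conditioned. Our main result needs no spectral condition.

**Theorem 2.** *Assume known variances, and let $X^T$, $X^C$, $X_{test}$ be any matrices of full column rank $p$. If $p\ge3$, a two-factor estimator with bounded factors strictly improves on double regression. If $p\le2$, no estimator dominates double regression.*

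To see the idea, condition on the part of the data independent of $\hat\beta^U_d$. The two factors then give us two affine vector fields on $\mathbb R^p$. An improvement can be built from a cloud of points that these fields carry to infinity, provided its volume grows faster than its squared speed. Using only the field that rescales $\hat\beta^U_d$, the two growth rates are $\operatorname{tr}\Sigma$ and $2\lambda_1(\Sigma)$, which explains (2).

The second field lets us inflate the cloud sideways, move it outwards while it is wide, and then flatten it again. A flattened cloud can be reshuffled by displacements far below the noise level, which prepares it for the next inflation.

This construction runs a field in both directions, so some factors exceed one. The last two theorems show that this is usually, but not always, avoidable. A *leading eigenvector* is an eigenvector for the largest eigenvalue.

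**Theorem 3.** *Let $p\ge3$, with known variances or an unknown common variance. If $A$ and $B$ have no common leading eigenvector, a two-factor estimator with $\alpha^T,\alpha^C\in(0,1]$ strictly improves on double regression.*

**Theorem 4.** *Let $X^{T\prime}X^T=X^{C\prime}X^C=I$ and $\sigma_T=\sigma_C=1$. Suppose the eigenvalues of $W$ satisfy $\lambda_{i+1}\le\lambda_i/(3p^2)$ for all $i<p$. If a two-factor estimator has $\alpha^T,\alpha^C\le1$, and its risk never exceeds $R(\hat\beta^U_d)$, then it equals $\hat\beta^U_d$ almost surely.*

## 4 Examples

The figures below come from Theorem 1, not from simulations. They are guaranteed risk reductions at $\beta^T=\beta^C=0$, omitting the factor $\nu/(\nu+2)$.

### 4.1 Segmented designs

In the example of Section 1, $a=3/40$, $b=9/40$ and $d=3/5$. The risk falls by at least $0.63\sigma^2$ from about $20.44\sigma^2$, or by 3%.

Next take $p\ge3$ segments with treated fractions $1/(8p),\,1/2,\dots,1/2,\,1-1/(3p)$. Condition (2) fails for each of $A$, $B$ and $\Sigma$, whatever $p$ is. As $p\to\infty$, the risk of double regression is asymptotic to $15p\sigma^2$, and the guaranteed reduction tends to about 5.5%.

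### 4.2 An orthogonal design with different test data

Take the orthogonal design of [14] with $p=3$ and $W=\operatorname{diag}(729,27,1)$. Theorem 2 provides a strictly improving pair of factors. By Theorem 4, every improving pair has a factor greater than one with positive probability. An arbitrarily small perturbation of $X^T$ that rotates the leading eigenvector of $A$ removes this need, by Theorem 3.

## 5 Conclusions and future work

With normal errors of known variance and at least three predictors, two scalar factors can improve on double regression for every full rank design and test matrix. On the pooled training matrix, a closed formula does so with an unknown common variance.

Theorems 2 and 3 establish existence, and the gains of the estimators constructed there may be very small. We do not treat variances that are both unknown and unequal. It also remains to determine which pairs $A,B$ with a common leading eigenvector admit an improvement with factors at most one.

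## A Proof of Theorem 1

Write $\hat\theta^U=\hat\theta^T-\hat\theta^C$ and $\theta^U=\mathrm E\hat\theta^U$. The *gain* of an estimator is $R(\hat\beta_d^U)$ minus its risk.

In both variance settings, $s$ is independent of $(\hat\theta^T,\hat\theta^C)$ and $\mathrm Es^2=\sigma^2\mathrm Es$. If $\phi\ge0$ and $\phi(s)/s$ is nonincreasing, then

$$\mathrm E[s\phi(s)]\le\sigma^2\,\mathrm E\phi(s). \tag{3}$$

Indeed, $s$ and $\phi(s)/s$ have nonpositive covariance under the size-biased law of $s$.

**Lemma 1.** *Let $a,b>0$ and $C=aA+bB$, and suppose $d=\operatorname{tr}C-2\lambda_1(C)>0$. Put*

$$v=a\hat\theta^T-b\hat\theta^C,\qquad M=\max(a,b),\qquad \phi=\frac{ds}{\|v\|^2+Mds}.$$

*The factors $1-a\phi$ and $1-b\phi$ lie in $(0,1)$ almost surely. Their gain is at least $\sigma^2d^2\,\mathrm Es/(\mathrm E\|v\|^2+Md\sigma^2)$.*

*Proof.* The range of the factors is immediate. The estimator is $\hat\theta^U-\phi v$, and $\operatorname{Cov}(\hat\theta^U,v)=\sigma^2C$. Stein's identity [17] gives

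$$\mathrm E[(\hat\theta^U-\theta^U)'\phi v]=\sigma^2\,\mathrm E\Big[\phi\Big(\operatorname{tr}C-\frac{2v'Cv}{\|v\|^2+Mds}\Big)\Big]\ge\sigma^2d\,\mathrm E\phi .$$

By (3), $\mathrm E[\phi^2\|v\|^2]\le d\,\mathrm E[s\phi]\le\sigma^2d\,\mathrm E\phi$. The gain is therefore at least $\sigma^2d\,\mathrm E\phi$. Finally, Cauchy–Schwarz gives

$$(d\,\mathrm Es)^2\le \mathrm E\phi\cdot \mathrm E\big[ds(\|v\|^2+Mds)\big]=\mathrm E\phi\cdot d\,\mathrm Es\,(\mathrm E\|v\|^2+Md\sigma^2).\qquad\square$$

In Theorem 1, $W=X^{T\prime}X^T+X^{C\prime}X^C$, so $A^{-1}+B^{-1}=I$. The eigenvalues of $A^{-1}$ are the $\gamma_i$. Hence those of $aA+bB$ are $c(\gamma_i)$, where

$$c(\gamma)=\frac a\gamma+\frac b{1-\gamma}.$$

This function is positive and convex on $(0,1)$, and $c(\gamma_1)=c(\gamma_p)=1$. Thus $\lambda_1(C)=1$, and $\operatorname{tr}C-2$ is the positive number $d$ of Definition 1. Apply Lemma 1 with $\mathrm Es=\sigma^2\nu/(\nu+2)$. $\square$

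## B Proof of Theorem 2

### B.1 Conditioning

Define $w=\Sigma^{-1}\hat\theta^U$ and $h=\hat\theta^T-Aw$. These are uncorrelated, hence independent, nondegenerate normal vectors. Their means range freely over $\mathbb R^p\times\mathbb R^p$. Let $q_\omega$ be the density of $w\sim N(\omega,\sigma^2\Sigma^{-1})$.

Since $\hat\theta^T=Aw+h$ and $-\hat\theta^C=Bw-h$, the estimator (1) becomes $\hat\theta^U-g$, where

$$g=(1-\alpha^T)(Aw+h)+(1-\alpha^C)(Bw-h). \tag{4}$$

For fixed $h$, call a vector field in $w$ *available* if it is a combination of $Aw+h$ and $Bw-h$ with scalar functions as coefficients. Since $\hat\theta^U-\theta^U=-\sigma^2\nabla\log q_\omega(w)$, the conditional gain is

$$-2\sigma^2\int g'\nabla q_\omega\,dw-\int\|g\|^2q_\omega\,dw . \tag{5}$$

It suffices to make (5) positive for all $\omega$ whenever $1\le\|h\|\le2$, and to put $g=0$ for other $h$. This set of $h$ has positive probability at every parameter value.

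Below, $K$ denotes finite constants that may change between occurrences. They are uniform over this set of $h$, and all constructions are jointly measurable in $(w,h)$.

### B.2 From random paths to estimators

**Lemma 2.** *Let $(Z_t)_{t\ge0}$ be a random, continuous, piecewise $C^1$ path, and let $Z_t$ have density $f_t$. Let $v_t$ be deterministic vector fields, and put $e_t=\dot Z_t-v_t(Z_t)$. Assume that $\int_0^\infty\operatorname{ess\,sup}\|e_t\|\,dt<\infty$, and that deterministic functions $r,\eta$ satisfy*

$$(1+\|v_t\|^2)f_t\le r(t),\qquad 0<\eta\le1,\qquad \int_0^\infty\eta\,dt\le1,\qquad J=\int_0^\infty \frac r\eta\,dt<\infty .$$

*Put $c(t)=1+\int_0^t\eta$, and define*

$$G=\int_0^\infty c(t)\,v_tf_t\,dt,\qquad m=\int_0^\infty\eta(t) f_t\,dt .$$

*Then $\|G\|^2\le4Jm$. For every nondegenerate normal density $q$,*

$$-\int G'\nabla q=\mathrm Eq(Z_0)+\int mq+\int_0^\infty c(t)\,\mathrm E[e_t'\nabla q(Z_t)]\,dt . \tag{6}$$

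*Proof.* Since $c\le2$, Cauchy–Schwarz gives

$$\|G\|^2\le m\int_0^\infty \frac{c^2\|v_t\|^2f_t}{\eta}\,dt\le4Jm.$$

For (6), multiply $\frac d{dt}q(Z_t)=(v_t(Z_t)+e_t)'\nabla q(Z_t)$ by $c(t)$, take expectations and integrate by parts over $[0,t_1]$. The integrals converge absolutely as $t_1\to\infty$, because

$$\mathrm E|v_t(Z_t)'\nabla q(Z_t)|\le r(t)\int\|\nabla q\|,\qquad \int_0^\infty r\le J.$$

The boundary term is at most $2r(t_1)$, which tends to zero along a sequence $t_1\to\infty$. $\square$

If the $v_t$ are available, with coefficients at most $K(1+\|v_t\|)$ in absolute value wherever $f_t>0$, then $G$ is available with bounded coefficients. Nonnegative coefficients remain nonnegative.

### B.3 Construction of the path

Now let $\sigma=1$ and $p\ge3$. The field $V_1(w)=\Sigma w$ is available. We also need an available affine field $V_0$ whose linear part $D$ is symmetric, positive semidefinite, singular and nonzero.

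* If $A$ is not a multiple of $\Sigma$, let $\lambda$ be the smallest eigenvalue of $\Sigma^{-1}A$. Take $V_0=(A-\lambda\Sigma)w+h$.
* If $A=\lambda\Sigma$, the constant field $h=(Aw+h)-\lambda\Sigma w$ is available. Take $V_0=(h'w)h$, so that $D=hh'$.

Both choices satisfy the coefficient bound after Lemma 2. For a random vector $Y$, put $Q(Y)=\sup_y\mathrm P(\|Y-y\|\le1)$.

**Lemma 3.** *There are constants $L,\delta>0$, a random continuous piecewise $C^1$ path $Y_t$, and a deterministic piecewise constant choice $v_t\in\{0,V_1,V_0,-V_0\}$ with the following property. Time is divided into consecutive stages of lengths $2Ln+2$, $n=1,2,\dots$. During stage $n$, almost surely,*

$$\|Y_t\|\le Ke^{Kn},\qquad \|\dot Y_t-v_t(Y_t)\|\le Ke^{-\delta n},\qquad (1+\|v_t(Y_t)\|^2)\,Q(Y_t)\le Ke^{-\delta n}. \tag{7}$$

*Proof.* Let $E=\ker D$, and write $w=(u,z)\in E\oplus E^\perp$. Let $\mu_1\ge\dots\ge\mu_l>0$ be the nonzero eigenvalues of $D$. For suitable vectors $u_*,z_*$, the flow of $V_0$ is

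$$\Phi_t(u,z)=\big(u+tu_*,\ z_*+e^{tD}(z-z_*)\big).$$

Let $P$ be the $E$-to-$E$ block of $e^\Sigma$. Its eigenvalues lie between the extreme eigenvalues of $e^\Sigma$, and so exceed one. Put $\rho=\lambda_1(P)$ and $R_n=\rho^n$, and define $k$ by $\det P=\rho^k$. Then $k\ge1$, with strict inequality if $\dim E\ge2$. Since $p\ge3$,

$$k+l>2,\qquad\text{and}\qquad k>1\ \text{ if } l=1 . \tag{8}$$

These strict inequalities are uniform in $h$.

Take independent vectors $u_1,\zeta_1,\zeta_2,\dots$, with $u_1$ uniform on the unit ball of $E$ and each $\zeta_n$ uniform on the unit ball of $E^\perp$. Define recursively

$$S_n=(u_n,\ z_*+R_n\zeta_n),\qquad \tilde S_n=e^\Sigma S_n,\qquad u_{n+1}=\text{the $E$-component of }\tilde S_n .$$

Thus $u_{n+1}$ equals $Pu_n$ plus an independent vector of norm at most $KR_n$. By induction, $\|u_n\|\le KnR_n$, and the density of $u_n$ is at most $KR_n^{-k}$. Consequently each of $S_n,\tilde S_n,S_{n+1}$ has norm at most $KnR_n$ and density at most $KR_n^{-k-l}$.

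Stage $n$ leads from $S_n$ to $S_{n+1}$ in four moves.

1. *Advance.* Follow $V_1$ for unit time, reaching $\tilde S_n$.
2. *Flatten.* Follow $-V_0$ for time $Ln$, reaching $\Phi_{-Ln}\tilde S_n$.
3. *Reshuffle.* With $v_t=0$, move linearly to $\Phi_{-Ln}S_{n+1}$ in unit time.
4. *Inflate.* Follow $V_0$ for time $Ln$, reaching $S_{n+1}$.

The first bound in (7) is clear. Only move 3 contributes to the second. Its endpoints have the same $E$-component, so their distance is at most $KnR_ne^{-Ln\mu_l}$. For large $L$, this is at most $Ke^{-n}$.

It remains to bound the product in (7). In move 1, the density bound persists because $\det e^{t\Sigma}\ge1$. The product is therefore at most $Kn^2R_n^{2-k-l}$. In move 3, the $E$-component is a deterministic translate of $u_{n+1}$, so the product is at most $KR_n^{-k}$.

In moves 2 and 4, the position is $\Phi_{-\tau}S$, with $S\in\{\tilde S_n,S_{n+1}\}$ and $0\le\tau\le Ln$. Put

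$$\ell_i=\max(1,R_ne^{-\tau\mu_i}),\qquad\text{so that}\quad 1\le\ell_1\le\dots\le\ell_l .$$

The speed is at most $Kn\ell_l$. Consider the preimage of a unit ball under $\Phi_{-\tau}$, intersected with the support of $S$. It lies in a box with sides $2$ in $E$, and sides at most $K\min(e^{\tau\mu_i},nR_n)$ in the eigendirections of $E^\perp$. Hence

$$Q(\Phi_{-\tau}S)\le \frac{Kn^lR_n^{-k}}{\ell_1\cdots\ell_l},$$

and the product is at most $Kn^{l+2}R_n^{-k}\ell_l^2/(\ell_1\cdots\ell_l)$.

If $l=1$, this is at most $Kn^3R_n^{1-k}$. If $l\ge2$, use

$$\ell_l\le R_n^{1-\mu_l/\mu_1}\ell_1^{\mu_l/\mu_1}\le R_n^{1-\mu_l/\mu_1}\ell_1$$

to bound it by $Kn^{l+2}R_n^{-\mu_l/\mu_1}$. By (8), all these bounds decay exponentially in $n$. $\square$

### B.4 The improvement for $p\ge3$

**Smoothing the path.** Put $\gamma=\delta/(2p)$. Let $\epsilon(t)$ be continuous, linear on each stage, and equal to $e^{-\gamma n}$ at the start of stage $n$. Set $Z_t=Y_t+\epsilon(t)\zeta$, where $\zeta$ is independent of $Y$ and uniform on the unit ball of $\mathbb R^p$.

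Then $f_t\le K\epsilon(t)^{-p}Q(Y_t)$. The fields are Lipschitz, so (7) gives, during stage $n$,

$$(1+\|v_t\|^2)f_t\le Ke^{-\delta n/2},\qquad \|e_t\|\le Ke^{-\gamma n}.$$

Take $\eta=e^{-\gamma n/2}$ on this stage.

Discard the stages before a large index $n_0$, to be chosen below, and let $Z_*$ be the position at the start of stage $n_0$. Replace them by the path

$$Z_t=e^{-(t_0-t)\Sigma}Z_*,\qquad 0\le t\le t_0,$$

with $t_0\ge1$ so large that $\|Z_0\|\le1$. On this interval, take $v_t=V_1$ and $\eta=1/(2t_0)$. Here $e_t=0$ and $r$ is bounded. For large $n_0$, Lemma 2 applies.

**Bounding the error in (6).** Fix $N\ge1$ with $2N\lambda_{\min}(\Sigma)>\operatorname{tr}\Sigma+2$, and put $\psi(w)=(1+\|w\|^2)^{-N}$. During stage $n$, at $z=Z_t$, for every $j\ge1$,

$$c(t)|e_t'\nabla q_\omega(z)|\le K\eta^2\|z-\omega\|q_\omega(z)\le\tfrac12\eta\, q_\omega(z)+K_j\eta^j\psi(z-\omega).$$

Indeed, the first term on the right suffices unless $\|z-\omega\|\ge1/(2K\eta)$. In that case the Gaussian tail gives the second term.

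We have $1+\|\omega\|^2\le2(1+\|z\|^2)(1+\|z-\omega\|^2)$. Together with (7), this gives $\psi(z-\omega)\le Ke^{Kn}\psi(\omega)$, with $K$ independent of $j$ and $n_0$. Choose $j$ so large that $\sum_n n\,e^{-j\gamma n/2}e^{Kn}$ converges. Then (6) yields

$$-\int G'\nabla q_\omega\ \ge\ \mathrm Eq_\omega(Z_0)+\tfrac12\int mq_\omega-\epsilon_{n_0}\psi(\omega), \tag{9}$$

where $\epsilon_{n_0}\to0$ as $n_0\to\infty$, uniformly in $\omega$ and $h$.

**Removing the error.** The field $H(w)=-\psi(w)\Sigma w$ is available with bounded coefficients, and

$$\operatorname{div}H=\psi(w)\Big(\frac{2N\,w'\Sigma w}{1+\|w\|^2}-\operatorname{tr}\Sigma\Big).$$

This divergence is bounded, and is at least $2\psi$ outside a ball.

Put $\bar\psi(\omega)=\int\psi q_\omega$, which is at least a positive constant times $\psi(\omega)$. The probability of a fixed ball decays faster than any power of $\|\omega\|$. Hence there is a radius $R_0$ such that

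$$-\int H'\nabla q_\omega=\int q_\omega\operatorname{div}H\ge\bar\psi(\omega)\qquad\text{for }\|\omega\|\ge R_0 .$$

For $\|\omega\|\le R_0$, the quantity $\mathrm Eq_\omega(Z_0)$ has a positive lower bound independent of $n_0$, since $\|Z_0\|\le1$. So some $\tau>0$, independent of $n_0$, satisfies

$$\mathrm Eq_\omega(Z_0)-\tau\int H'\nabla q_\omega\ge\tau\bar\psi(\omega)\qquad\text{for all }\omega .$$

Now fix $n_0$ with $\epsilon_{n_0}\psi\le\tau\bar\psi/2$, and put $F=G+\tau H$. By (9), Lemma 2 and the bound $\|H\|^2\le K\psi$,

$$-\int F'\nabla q_\omega\ge\tfrac12\int(m+\tau\psi)q_\omega,\qquad \|F\|^2\le K(m+\tau\psi).$$

For $g=\kappa F$, the gain (5) is at least $(\kappa-K\kappa^2)\int(m+\tau\psi)q_\omega$. This is positive for every $\omega$ when $0<\kappa<1/K$. The field $g$ is available with bounded coefficients, which proves the first assertion.

### B.5 The case $p\le2$

The second assertion is classical. We derive it from an inequality that is also needed for Theorem 4.

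Let $\sigma=1$. Suppose that $\hat\theta^U-g$ has nonnegative gain everywhere, where $g$ is any function of the data. Then $\mathrm E\|g\|^2\le4\operatorname{tr}\Sigma$. Fix $\mathrm Eh=0$, and let $f\ge0$ be a compactly supported Lipschitz function of $\omega$.

Multiply the gain by $f^2$ and integrate over $\omega$. Since $\Sigma(w-\omega)q_\omega=\nabla_\omega q_\omega$, integration by parts gives

$$\int f^2\,\mathrm E_\omega\|g\|^2\,d\omega\le-4\int f\,\mathrm E_\omega[g'\nabla f]\,d\omega .$$

Put $\hat g=g/\|g\|$, with $\hat g=0$ when $g=0$. Cauchy–Schwarz gives

$$\int f^2\,\mathrm E_\omega\|g\|^2\,d\omega\le16\int\mathrm E_\omega\big[(-\hat g'\nabla f(\omega))_+^2\big]\,d\omega . \tag{10}$$

Suppose the right side can be made arbitrarily small with $f=1$ on the unit ball. Then $g=0$ almost surely at some parameter value, and hence at all of them by absolute continuity.

For $p\le2$, take $f=\min\{1,(1-\log\|\omega\|/\log R)_+\}$. The right side is at most $16\int\|\nabla f\|^2$, which tends to zero as $R\to\infty$. $\square$

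## C Proof of Theorem 3

Consider $C=aA+bB$ with $a,b>0$. If some such $C$ has a multiple largest eigenvalue, it satisfies (2), and Lemma 1 applies. Assume from now on that this eigenvalue is always simple.

Suppose its eigenline were invariant under $A$ for all $a,b>0$. It would then be a one-dimensional joint eigenspace of $A$ and $B$. There are finitely many of these, and the line depends continuously on $(a,b)$, so it would be constant. Letting $a\to0$ and $b\to0$ in turn would give a common leading eigenvector, contrary to assumption.

We may therefore fix $a,b$ and an orthonormal basis in which $C=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$, with $\lambda_1>\lambda_2\ge\dots\ge\lambda_p$, and $A_{j1}\ne0$ for some $j\ge2$. Put $\delta=\lambda_p/2$, and choose $k$ with

$$\lambda_j+kA_{j1}=\lambda_1-\delta .$$

On $w_1>0$, consider the available field

$$v(w)=\Big(a+k\frac{w_j}{w_1}\Big)(Aw+h)+b(Bw-h).$$

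The term involving $k$ is a feedback that raises a second growth rate almost to $\lambda_1$.

Put $\xi=w/w_1$ and $\chi=h/w_1$. Then

$$v/w_1=N(\xi,\chi):=C\xi+(a-b)\chi+k\xi_j(A\xi+\chi).$$

Along the flow of $v$, we have $\dot w_1=N_1w_1$ and

$$\dot\xi=N-N_1\xi,\qquad\dot\chi=-N_1\chi .$$

This autonomous system in $(\xi_2,\dots,\xi_p,\chi)$ has an equilibrium at zero. Its linearization is

$$\dot\xi_i=(\lambda_i-\lambda_1)\xi_i+kA_{i1}\xi_j+(a-b)\chi_i\quad(i\ge2),\qquad \dot\chi=-\lambda_1\chi .$$

The eigenvalues are $-\lambda_1$, $-\delta$, and $\lambda_i-\lambda_1$ for $i\ne1,j$. All are negative, so the equilibrium is stable.

Furthermore,

$$\operatorname{div}v=\operatorname{tr}C+k\big[\xi_j\operatorname{tr}A+(A\xi+\chi)_j-\xi_j(A\xi+\chi)_1\big].$$

At the equilibrium $N_1=\lambda_1$, and since $p\ge3$,

$$\operatorname{div}v=2\lambda_1-\delta+\sum_{i\ne1,j}\lambda_i\ge2\lambda_1+\delta .$$

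Let $Z_0$ be uniform on the unit ball centered at $(R,0,\dots,0)$, and let $Z_t$ follow $v$. By stability, for large $R$ and all $\|h\|\le2$, the following hold for all $t\ge0$:

$$|k\xi_j|<a,\qquad \|N\|\le2\lambda_1,\qquad 0<N_1\le\lambda_1+\delta/4,\qquad \operatorname{div}v\ge2\lambda_1+3\delta/4 .$$

Liouville's formula gives $f_t\le Ke^{-(2\lambda_1+3\delta/4)t}$. On the support of $f_t$, we have $\|v\|^2\le Ke^{(2\lambda_1+\delta/2)t}$. Lemma 2 therefore applies with $e_t=0$, $r(t)=Ke^{-\delta t/4}$, and $\eta$ a small multiple of $e^{-\delta t/8}$.

The resulting field $G$ has bounded nonnegative coefficients. It satisfies $-\int G'\nabla q_\omega\ge\int mq_\omega>0$ for every $\omega$ and $\sigma$.

Take $g=\kappa\phi(s)G$, with $\phi(s)=\min(1,s)$. By (3), $\mathrm E\phi^2\le\mathrm E[s\phi]\le\sigma^2\mathrm E\phi$. Averaging (5) over $s$ shows that the gain given $h$ is at least

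$$\sigma^2\kappa\,\mathrm E\phi\,(2-4J\kappa)\int mq_\omega .$$

For small $\kappa>0$ this is positive, and both factors lie in $(0,1]$. $\square$

## D Proof of Theorem 4

Here $A=B=W$. Choose coordinates in which $\Sigma$ is diagonal, and let $\lambda_i$ now denote its eigenvalues. They satisfy $\lambda_{i+1}\le\gamma\lambda_i/3$, where $\gamma=p^{-2}$.

Since $\alpha^T,\alpha^C\le1$, equation (4) shows that $g$ is a nonnegative multiple of $\Sigma w+2\vartheta h$ for some $|\vartheta|\le1$. Thus, when $g\ne0$, we have $\hat g=V/\|V\|$, where

$$V=\Sigma\omega+\Delta,\qquad \|\Delta\|\le\|\Sigma(w-\omega)\|+2\|h\| .$$

With $\mathrm Eh=0$, the upper bound has Gaussian tails, and its law does not depend on $\omega$. We construct functions $f$ for which the right side of (10) tends to zero.

**The test function.** Let $M_1$ be large, put $M_{j+1}=M_j^\gamma$, and let $\Lambda=M_{p+1}\ge2$. Write $\langle x\rangle=\max(1,|x|/\Lambda)$. Define

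$$t_j=\frac{|\omega_j|}{M_j\prod_{i<j}\langle\omega_i\rangle^\gamma},\qquad f=\prod_{j=1}^p\min\{1,(2-t_j)_+\}.$$

Then $f=1$ on the unit ball and $\|\nabla f\|\le K$, with $K$ independent of $M_1$.

Suppose that $\omega$ lies in the support of $f$ and that $|\omega_i|\le\Lambda$ for all $i<j$. Then $|\omega_j|\le2M_j$, so $\langle\omega_j\rangle\le M_j$. Induction on $i>j$ gives

$$|\omega_i|\le2M_j^{(i-j+1)\gamma}\le2M_j^{1/p}. \tag{11}$$

Taking $j=1$ shows that the support lies in $[-2M_1,2M_1]^p$.

**Large perturbations.** The event $\|\Delta\|>\lambda_p\Lambda/2$ has probability at most $Ke^{-\Lambda^2/K}$. Its contribution to the right side of (10) is at most $KM_1^pe^{-\Lambda^2/K}$. This tends to zero, since $M_1$ is a fixed power of $\Lambda$.

**Small perturbations.** On the complementary event, $V_i/\omega_i\in[\lambda_i/2,\,3\lambda_i/2]$ whenever $|\omega_i|\ge\Lambda$. The $j$th factor of $f$ varies only where $1<t_j<2$. There $|\omega_j|\ge M_j\ge\Lambda$, and almost everywhere

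$$V'\nabla\log t_j=\frac{V_j}{\omega_j}-\gamma\sum_{i<j:\ |\omega_i|>\Lambda}\frac{V_i}{\omega_i}.$$

This is always at most $3\lambda_j/2$. By the separation of the eigenvalues, it is nonpositive if the sum contains any term. Consequently,

$$(-V'\nabla f)_+\le K\sum_{j=1}^p\mathbf 1_{\Omega_j},$$

where $\Omega_j$ is the part of the support of $f$ on which $|\omega_j|\ge M_j$ and $|\omega_i|\le\Lambda$ for all $i<j$.

On $\Omega_j$ we have $\|V\|\ge\lambda_pM_j/2$. By (11) and $\Lambda\le M_j^{1/p}$, the volume of $\Omega_j$ is at most $KM_j^{1+(p-1)/p}$. The remaining contribution to (10) is therefore at most

$$K\sum_{j=1}^pM_j^{-2}\operatorname{vol}(\Omega_j)\le K\sum_{j=1}^pM_j^{-1/p}.$$

This tends to zero as $M_1\to\infty$. By the argument following (10), $g=0$ almost surely. $\square$
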